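# The Price of Choosing the Smoothing Parameter in Total Variation Differentiation

Claude

*Autonomous unpublished manuscript*

A periodic function is observed with Gaussian error at $n$ equally spaced points, and its $r$th derivative is estimated by total variation regularization (trend filtering). We show that no data-driven choice of the smoothing parameter is asymptotically optimal for the mean square error of the derivative. For every rule, and for a Baire-generic function whose $r$th derivative lies in a total variation ball, the risk exceeds the oracle risk along a subsequence by nearly the factor $n^{(2r-1)/(8r)}$. For $r=1$ and known variance $\sigma^2$, we construct a rule and determine the price up to logarithmic factors. If the oracle risk is at most $N\sigma^2/n$, with $N$ between a large constant and a small multiple of $n$, the best risk that can be guaranteed is $N^{5/4}\sigma^2/n$. The minimax ratio to the oracle risk over a total variation ball is $n^{1/8}$.

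*Key words and phrases:* bandwidth choice, differentiation, trend filtering, oracle inequality.

## 1. Introduction

Rice [14] asked whether the smoothing parameter of a derivative estimate can be chosen from the data so as to minimize the error of the derivative itself. He proposed minimizing a nearly unbiased estimate of that error, justified the proposal for tapered Fourier series, and called for a more general theory. For linear estimates the subsequent results have been encouraging. Cavalier, Golubev, Picard and Tsybakov [4] and Cavalier and Golubev [3] give rules that mimic the best member of suitable families of linear filters, with leading constant near one.

When the derivative may have jumps, the standard alternative is to penalize its total variation (Mammen and van de Geer [13]; Kim et al. [10]; Chartrand [5]; Tibshirani [16]). The risk theory of this estimate, for example [9], mostly concerns the function itself. Unbiased estimates of risks such as Rice's have been extended to nonlinear methods by Eldar [8] and Vaiter et al. [18]. Lucka et al. [12] found that they can behave badly in ill-posed problems. This leaves open whether a better criterion would succeed. We show that none can, and for the first derivative we find how well one can do.

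Suppose that $f$ has period one and
$$y_i=f(i/n)+\sigma e_i,\qquad i\in\mathbb Z_n,\tag{1.1}$$
where $n\ge4$, $\sigma$ is known, and the $e_i$ are independent standard normal variables. Put $\epsilon=\sigma/\sqrt n$. For functions on the grid write
$$\langle u,v\rangle=\frac1n\sum u_iv_i,\qquad (Du)_i=n(u_{i+1}-u_i),\qquad TV(u)=\sum|u_i-u_{i-1}|,$$
and $\|u\|^2=\langle u,u\rangle$. For $r\ge1$ and $\lambda\ge0$, the estimate of the $r$th derivative is $\hat g_\lambda=D^r\hat f_\lambda$, where
$$\hat f_\lambda=\operatorname*{argmin}_u\ \tfrac12\|y-u\|^2+\lambda\,TV(D^ru).\tag{1.2}$$
A *rule* is a measurable function $\hat\lambda$ of the data. Its risk and the *oracle risk* are
$$R_n(\hat\lambda,f)=E\|\hat g_{\hat\lambda}-D^rf\|^2,\qquad R_n^*(f)=\inf_{\lambda\ge0}R_n(\lambda,f)+\epsilon^2.\tag{1.3}$$
The term $\epsilon^2$ prevents a trivial failure at constant functions, where the infimum is zero. Let $\mathcal F_V$ be the set of periodic functions of mean zero whose $r$th derivative has total variation at most $V$ around the circle. It is complete in the $L_2$ distance between $r$th derivatives.

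We prove that for every sequence of rules, and every positive sequence $\delta_n\to0$, a generic $f\in\mathcal F_V$ satisfies
$$R_n(\hat\lambda_n,f)>\delta_n\,n^{(2r-1)/(8r)}R_n^*(f)$$
infinitely often. The loss is a power of $n$, unlike the logarithmic cost of pointwise adaptation found by Lepskii [11].

For $r=1$, consider the functions in $\mathcal F_V$ whose oracle risk is at most $R$, where $R$ is at most a small multiple of $\sigma^2$. One rule, which uses neither $V$ nor $R$, has risk at most
$$R+\min(V,R/\epsilon)\,(\epsilon^2R)^{1/4}\tag{1.4}$$
up to logarithmic factors. No estimate can improve the order of the second term in the range where that term dominates. For example, with $V$ and $\sigma$ fixed, an oracle risk of $n^{-1/2}$ can in general be converted only into an actual risk of $n^{-3/8}$.

Section 2 describes the rule. Section 3 gives a sufficient condition and a necessary condition for the estimate (1.2) to have small risk. The theorems are stated and proved in Section 4, and Section 5 discusses their scope.

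## 2. A Selection Rule

In this section $r=1$. Regard $\mathbb Z_n$ as a circle with *edges* $[x,x+1]$, labelled by $x$. An *arc* $I$ is an interval with integer endpoints, and $|I|$ is its number of edges. A *run* $S$ is a set of consecutive points, and $|S|$ is its number of points. A *knot* of a sequence is a point at which its centered second difference is nonzero. The rule is constructed as follows.

- Let $\xi=6\sqrt{\log n}$. For an edge $x$ and an integer $0\le k\le n/4$, let $Q(x,k)=[x-k,x+k+1]$.

- Accept this window if there is a sequence $\phi$ on it, with at most one knot, such that
$$\Big|\sum_{i\in S}(y_i-\phi_i)\Big|\le\sigma\xi|S|^{1/2}\quad\text{for every run }S\subset Q(x,k).\tag{2.1}$$
The window with $k=0$ is always accepted.

- Take the largest accepted window. Let $\tilde g_x$ be the least value of $(D\phi)_x$ among the sequences that qualify on it.

- Let $\tilde\lambda$ be the least minimizer of $\|\hat g_\lambda-\tilde g\|$.

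Once the position of the knot is fixed, (2.1) is a system of linear inequalities in at most three unknowns. The last minimizer exists because $\hat g_\lambda$ is continuous in $\lambda$ and vanishes for large $\lambda$. For each $\lambda$, the triangle inequality gives
$$\|\hat g_{\tilde\lambda}-Df\|\le\|\hat g_\lambda-Df\|+2\|\tilde g-Df\|,$$
and therefore
$$R_n(\tilde\lambda,f)\le2R_n^*(f)+8E\|\tilde g-Df\|^2.\tag{2.2}$$

Residual conditions like (2.1) are used by Davies and Kovac [6], and the choice of the widest window on which a simple model fits is used by Spokoiny [15]. Our reason for allowing one knot is Lemma 3 below. It shows that any function on which (1.2) does well is close to a broken line with separated knots.

## 3. The Total Variation Estimate

Throughout, $c$ and $C$ denote positive constants whose values may change. We identify $i$ with $i/n$ until the end of the proof of Lemma 1.

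The *jump measure* $\mu$ of a grid function $u$ puts mass $(D^ru)_i-(D^ru)_{i-1}$ at $i/n$. Its total variation is denoted by $|\mu|$. Summation by parts gives
$$\int\varphi\,d\mu=\langle B\varphi,u\rangle,\qquad(B\varphi)_i=(-1)^{r+1}(D^{r+1}\varphi)_{i-r}.\tag{3.1}$$
The operator $B$ is invertible on grid functions of mean zero, and the Fourier representation shows that $\|D^2B^{-1}\|\le1$. If $\hat\mu$ is the jump measure of $\hat f_\lambda$, the optimality conditions for (1.2) are
$$y-\hat f_\lambda=\lambda B\hat\eta,\qquad|\hat\eta|\le1,\qquad\hat\eta=\operatorname{sgn}\hat\mu\ \text{ at the atoms of }\hat\mu.\tag{3.2}$$

We first exhibit functions for which the risk is small. Fix disjoint closed intervals $T_j$ on the circle, smooth functions $\chi_j$ with disjoint supports and $\chi_j=1$ on $T_j$, and a number $b>0$.

Let $g_0$ be a step function of mean zero with one jump $a_j$ at a point $t_j$ in the middle third of each $T_j$, and no other jumps. Assume $b\le|a_j|\le1/b$, and put $\tau_j=\operatorname{sgn}a_j$. Let $f_0$ be the periodic function of mean zero with $f_0^{(r)}=g_0$. A *certificate* for $g_0$ is a periodic function $\eta$ with $|\eta^{(r+1)}|\le1/b$ such that
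$$\begin{gathered}\eta(t_j)=\tau_j,\qquad\eta'(t_j)=0,\\ \tau_j\eta\ge0\ \text{ and }\ \tau_j\eta''\le-b\ \text{ on }T_j,\qquad|\eta|\le1-b\ \text{ off }\textstyle\bigcup T_j.\end{gathered}\tag{3.3}$$
The use of such functions follows Burger and Osher [1], Candès and Fernandez-Granda [2], and Duval and Peyré [7].

**Lemma 1.** *Let $\eta$ be a certificate for $g_0$, and suppose that*
$$\|f-f_0-\lambda B\eta\|\le C_0\epsilon,\qquad\sqrt\epsilon\le\lambda\le2\sqrt\epsilon.$$
*If $1/n\le\epsilon\le\epsilon_0$, then $E\|\hat g_\lambda-D^rf_0\|^2\le C\epsilon$. The constants $\epsilon_0$ and $C$ depend only on $r$, $b$, $C_0$ and the $T_j$.*

*Proof.* Adding a constant to the data does not change $\hat g_\lambda$. We may therefore write $y=f_0+\lambda B\eta+BZ$, where $Z$ has mean zero over the grid.

An increment of $DZ$ over an interval of length $w$ is the inner product of $D^2Z$ with the indicator of that interval. It is thus Gaussian, with absolute mean and standard deviation at most $C\epsilon w^{1/2}$. By Kolmogorov's chaining inequality, the oscillation of $DZ$ over such an interval has $L_p$ norm at most $C_p\epsilon w^{1/2}$ for every $p$.

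Let $\Gamma\ge1$ be the least number such that
$$|Z|+|DZ|\le\Gamma\epsilon,\qquad\operatorname*{osc}_{|x-t_j|\le w}DZ\le\Gamma\epsilon^{3/4}w^{3/4}\quad\text{for all }j\text{ and }w\ge\epsilon.\tag{3.4}$$
Summing over $w=2^k\epsilon$ shows that each moment of $\Gamma$ is bounded by a constant. We work first on the event $\Gamma\le\epsilon^{-1/16}$.

Put $\Delta=\hat f_\lambda-f_0$ and $\rho=|\hat\mu|-\int\eta\,d\hat\mu$, so that $\rho\ge\int(1-|\eta|)\,|d\hat\mu|$. The jump measure $\mu_0$ of $f_0$ consists, for each $j$, of masses of sign $\tau_j$ and total $a_j$ within $r/n$ of $t_j$. Comparing the criterion (1.2) at $\hat f_\lambda$ and at $f_0$ gives
$$\tfrac12\|\Delta\|^2+\lambda\rho\le\int Z\,d(\hat\mu-\mu_0)+C\lambda\epsilon^2.\tag{3.5}$$

Let $Z_0=\sum\chi_jl_j$, where $l_j$ is the affine function agreeing with $Z$ at the ends of the grid cell containing $t_j$. Then $\|BZ_0\|\le C\Gamma\epsilon$. If $d$ denotes distance to $\{t_j\}$, then $1-|\eta|\ge cd^2$. Hence (3.4) and Young's inequality give
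$$|Z-Z_0|\le C\Gamma\epsilon^{3/4}(d+\epsilon)^{7/4}\le\tfrac\lambda2(1-|\eta|)+C\Gamma^8\epsilon^{5/2}.$$
By (3.1), $|\hat\mu|\le\rho+C+C\|\Delta\|$. Substituting into (3.5), and using $\Gamma^8\epsilon^{5/2}\le\epsilon^2$, we find
$$\tfrac12\|\Delta\|^2+\tfrac\lambda2\rho\le C\Gamma\epsilon\|\Delta\|+C\epsilon^2(\rho+1+\|\Delta\|).$$
For small $\epsilon_0$ this implies $\|\Delta\|\le C\Gamma\epsilon$.

We next locate the atoms of $\hat\mu$. Since $\Delta$ has mean zero, we can write $\Delta=BX$ with $X$ of mean zero and $\|D^2X\|\le C\Gamma\epsilon$. By the Cauchy–Schwarz inequality, $X$ satisfies (3.4) with $C\Gamma$ in place of $\Gamma$. By (3.2),
$$\hat\eta=\eta+(Z-X)/\lambda+\text{constant},\qquad|Z-X|/\lambda\le C\epsilon^{7/16}.$$
Positive atoms maximize $\hat\eta$ and negative atoms minimize it. Both signs occur among the $\tau_j$. It follows from (3.3) that every atom lies in some $T_j$ and has sign $\tau_j$.

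Apply (3.1) to $\Delta$ with $\varphi=\chi_j$ and with $\varphi=(x-t_j)\chi_j$. This gives
$$|\hat\mu(T_j)-a_j|+\Big|\int_{T_j}(x-t_j)\,d\hat\mu\Big|\le C\Gamma\epsilon.\tag{3.6}$$
The center of mass of the atoms in $T_j$ is thus within $C\Gamma\epsilon$ of $t_j$.

Let $w_j$ be $\epsilon$ plus the greatest distance of these atoms from $t_j$. Suppose, say, that $\tau_j=1$, and let $x<x'$ be two of them. Then $D\hat\eta(x)\le0\le D\hat\eta(x'-1/n)$, so
$$b(x'-x-1/n)\le D\eta(x)-D\eta(x'-1/n)\le C\Gamma\epsilon^{1/4}w_j^{3/4}.$$
Consequently $w_j\le C\Gamma\epsilon+C\Gamma\epsilon^{1/4}w_j^{3/4}$, which implies $w_j\le C\Gamma^4\epsilon$.

The function $\hat g_\lambda-D^rf_0$ is bounded by $C$ and has mean zero. By (3.6), its oscillation outside the intervals $|x-t_j|\le w_j+r/n$ is at most $C\Gamma\epsilon$. Its squared norm is therefore at most $C\Gamma^4\epsilon$.

It remains to treat the event $\Gamma>\epsilon^{-1/16}$. Mollify the linear interpolant of $Z$ at scale $1/(2\Gamma)$. The result $Z_1$ satisfies $|Z-Z_1|\le\lambda/2$ and $\|BZ_1\|\le C\Gamma^{r+2}$. Using $Z_1$ in (3.5) gives
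$$\tfrac12\|\Delta\|^2+\tfrac\lambda2|\hat\mu|\le C+C\Gamma^{r+2}\|\Delta\|.$$
Thus $\|\hat g_\lambda-D^rf_0\|\le|\hat\mu|+|\mu_0|\le C\Gamma^{2r+4}/\lambda$. Since all moments of $\Gamma$ are bounded, this event contributes at most $C\epsilon$ to the expectation. ∎

We turn to a necessary condition for small risk when $r=1$. It is convenient to rescale so that $\sigma=1$ and to use the integer coordinates of Section 2. Fix $f$ and $\lambda$, and now let $\Delta=\hat f_\lambda-f$. Let $\gamma=Df/n$ and $\hat\gamma=D\hat f_\lambda/n$, regarded as functions on edges. For a set $I$ of edges, put
$$\nu(I)=E\sum_{x\in I}(\hat\gamma_x-\gamma_x)^2,\qquad M=\nu(\mathbb Z_n)+n^{-2}.$$
In the original units,
$$M=\frac{R_n(\lambda,f)+\epsilon^2}{n\sigma^2}.\tag{3.7}$$

By (3.2), the residual $u=e-\Delta$ has the form $u_i=H_{i+1}-2H_i+H_{i-1}$, where $H$ attains its maximum or its minimum at each knot of $\hat f_\lambda$. At a knot $a$ there is thus a number $\theta_a\in[0,1]$ with
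$$H_{a+1}-H_a=\theta_au_a,\qquad H_{a-1}-H_a=(1-\theta_a)u_a.\tag{3.8}$$
Let $e^*(I)$ be the maximum of $|\sum_Se_i|$ over runs in an arc $I$. Doob's inequality gives $Ee^*(I)\le C|I|^{1/2}$. "Inside" an arc will always mean in its interior.

**Lemma 2.** *There is an absolute integer constant $K$ with the following property. Let $I$ be an arc of length $w\le n/(2K+1)$, and let $I^+$ be $I$ extended by $Kw$ on each side. Then*
$$P\Big\{\hat f_\lambda\text{ has a knot inside }I,\ \ \max_{I^+}|\Delta|\le K^{-1}w^{-1/2}\Big\}\le0.6.$$

*Proof.* Take $I=[0,w]$ and $k=Kw$. If $a$ is a knot inside $I$, then (3.8) gives
$$H_{w+k}-H_a=\theta_a(w+k-a)u_a+\sum_{a<i<w+k}(w+k-i)u_i.$$
On the event in question, summation by parts shows that this differs from
$$N_+=\sum_{w<i<w+k}(w+k-i)e_i$$
by at most $U=Ck\{e^*(I)+w^{1/2}\}$. In the same way, $H_{-k}-H_a$ is within $U$ of $N_-=\sum_{-k<i<0}(i+k)e_i$.

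Since $H_a$ is an extreme value, these two differences cannot have opposite signs. Hence either $N_+N_-\ge0$ or $\min|N_\pm|\le U$. The variables $N_+$, $N_-$ and $U$ are independent, and the first two are centered normal with variance at least $ck^3$. The probability is therefore at most
$$\tfrac12+Ck^{-3/2}EU\le\tfrac12+CK^{-1/2}.$$
It suffices to take $K$ large. ∎

**Lemma 3.** *There are absolute constants $c_1,C$ such that the following holds whenever $nM\le c_1$. The circle can be partitioned into arcs $G_j$, of lengths $\ell_j$, so that the function $s$ equal on each $G_j$ to the mean of $\gamma$ over $G_j$ satisfies*
$$\sum_x(\gamma_x-s_x)^2+\sum_j\ell_j^{-2}\le CM,\qquad TV(s)\le\min\{TV(\gamma),\,C\sqrt n\,M\}.\tag{3.9}$$

*Proof.* Call an arc *marked* if $\hat f_\lambda$ has a knot inside it with probability at least $0.9$. This property is not random. Put $\omega(I)=\min_z\sum_I(\gamma_x-z)^2$. On an unmarked arc, $\hat\gamma$ is constant with probability exceeding $0.1$, so $\omega(I)\le10\nu(I)$.

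Since $\sum u_i=0$, the mean of $\Delta$ over the circle equals that of $e$. Thus $E\max|\Delta|\le2(nM)^{1/2}$. Also $n\ge1/c_1$. If $c_1$ is small, Lemma 2 and Markov's inequality show that no arc of length at most two is marked.

We will use the following consequence. Suppose that all subarcs of an arc $W$ of length at most $\kappa|W|$ are unmarked. Then
$$\omega(W)\le C(\kappa)\,\nu(W).\tag{3.10}$$
To see this when $W$ is itself marked, cover $W$ by a chain of subarcs of length $k=\max(2,2\lfloor\kappa|W|/2\rfloor)$, with consecutive overlaps of at least $k/2$ edges. These subarcs are unmarked, and their number is bounded in terms of $\kappa$. The means of $\gamma$ on consecutive ones differ by at most $C(\nu(W)/k)^{1/2}$, which gives (3.10).

*The partition.* Let $K_1\ge100K$ be an absolute constant, to be fixed below. Go through the marked arcs in order of increasing length. Keep an arc $I$ if its distance from every arc already kept is at least $K_1|I|$. Then every marked arc $I$ is at distance less than $K_1|I|$ from a kept arc no longer than itself.

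Number the kept arcs $I_j$ cyclically. Let $w_j$ be their lengths and $t_j$ their left endpoints, and put $G_j=[t_j,t_{j+1}]$. If no arc is marked, use one arbitrary point $t_1$. Either there is a single arc $G_1$, of length $n$, or $\ell_j\ge K_1\max(w_j,w_{j+1})$ for all $j$.

*The approximation error.* We claim that
$$\omega(G_j)\le C\nu(G_j).\tag{3.11}$$
Write $G_j=[0,\ell]$, and choose $p$ with $\ell/4<2^{p+2}\le\ell/2$. Put
$$W_0=[0,4],\qquad W_k=[2^k,2^{k+2}]\quad(1\le k\le p),\qquad W_{p+1}=[2^{p+1},\ell-2^{p+1}].$$
A subarc $I$ of $G_j$ at distance at least $2K_1|I|$ from both ends is unmarked. Hence (3.10) applies, with an absolute constant, to each $W_k$ with $k\ge1$. It applies to $W_0$ with $\kappa=1/2$.

Let $z_k$ be the mean of $\gamma$ on $W_k$. Comparing means on the overlaps gives
$$2^{k/2}|z_k-z_{p+1}|\le C\sum_{i=k}^{p+1}2^{-(i-k)/2}\nu(W_i)^{1/2}.$$
By Young's convolution inequality, and since the $W_k$ have bounded overlap,
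$$\sum_k2^k(z_k-z_{p+1})^2\le C\nu(G_j).$$
The same argument applies from the right end of $G_j$, with the same central arc. This proves (3.11), and so $\sum(\gamma_x-s_x)^2\le CM$.

Averaging over arcs does not increase total variation, so $TV(s)\le TV(\gamma)$. If there is only one arc, $s$ is constant and we are done. Assume from now on that there are at least two.

*The lengths.* Let $P_j$ run from the left end of $I_j^+$ to the right end of $I_{j+1}$. It is a proper arc of length at most $2\ell_j$, contained in $G_{j-1}\cup G_j\cup G_{j+1}$. By Lemma 2, with probability at least $0.2$ there are knots $a$ inside $I_j$ and $a'$ inside $I_{j+1}$, and in addition $\max_{P_j}|\Delta|>K^{-1}w_j^{-1/2}$.

On this event, (3.8) gives
$$\theta_au_a+\sum_{a<i<a'}u_i+(1-\theta_{a'})u_{a'}=0.$$
Thus a weighted average of $\Delta$ over $[a,a']$ equals the same average of $e$. The total weight is at least $\ell_j/2$, so
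$$\max_{P_j}|\Delta|\le\frac{6e^*(P_j)}{\ell_j}+\Big(2\ell_j\sum_{P_j}(\hat\gamma_x-\gamma_x)^2\Big)^{1/2}.$$
Markov's inequality now yields
$$0.2\,K^{-1}w_j^{-1/2}\le C\ell_j^{-1/2}+(2\ell_j\nu(P_j))^{1/2},$$
where $C$ does not depend on $K_1$. Since $\ell_j\ge K_1w_j$, we can fix $K_1$ so large that the first term on the right is at most half the left side. Then
$$\frac1{w_j\ell_j}\le C\nu(P_j).\tag{3.12}$$
In particular, $\sum\ell_j^{-2}\le CM$.

*The jumps.* Let $A_j$ be the jump of $s$ at $t_j$, and let $W=[t_j-w_j,t_j+w_j]$. No subarc of $W$ of length at most $w_j/2$ is marked. Otherwise a kept arc shorter than $I_j$ would lie within $K_1w_j/2+w_j<K_1w_j$ of $I_j$. By (3.10) and (3.11),
$$\tfrac12A_j^2w_j\le2\omega(W)+2\sum_W(\gamma_x-s_x)^2\le C\nu(G_{j-1}\cup G_j).$$
Combining this with (3.12) gives
$$|A_j|\le C\{\ell_j\,\nu(P_j)\,\nu(G_{j-1}\cup G_j)\}^{1/2}.$$
The Cauchy–Schwarz inequality gives $\sum|A_j|\le C\sqrt n\,M$. ∎

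## 4. Theoretical Results

Lemma 4 constructs two functions which the data cannot reliably distinguish, although the oracle estimates both derivatives with an error much smaller than the distance between them. This gives Theorem 1. Lemma 5 bounds the error of $\tilde g$, and together with Lemma 3 it gives the upper bound of Theorem 2. Theorem 3 is the matching lower bound.

We return to the unit circle and general $r$. Let $g_0$ be a nonzero step function of mean zero, with jumps $a_j$ of signs $\tau_j$ at points $t_j$. Let $\zeta$ minimize $\int(\zeta^{(r+1)})^2$ among periodic functions with $\zeta(t_j)=\tau_j$ and $\zeta'(t_j)=0$. This is the vanishing derivative precertificate of Duval and Peyré [7], who study how regularization displaces spikes in deconvolution.

Put $q=(-1)^{r+1}\zeta^{(r+1)}$. The Euler equation is
$$q^{(r+1)}=\sum_j(\alpha_j\delta_{t_j}+\beta_j\delta'_{t_j}),\qquad\sum_j\alpha_j=0,\tag{4.1}$$
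where $\delta_t$ is the unit mass at $t$. Thus $q$ is a piecewise polynomial, which we take to be right continuous. Call $g_0$ *mobile* if some $\beta_j\ne0$.

Any such $g_0$ can be made mobile by an arbitrarily small change of the $t_j$. Indeed, let $\mathcal E(t)$ be the minimum in the problem defining $\zeta$ when the conditions on $\zeta'$ are dropped. The minimizer is a spline whose coefficients solve a nonsingular linear system with entries polynomial in $t$. So $\mathcal E$ is a smooth rational function of the ordered positions. It is not constant, since it tends to infinity when neighbors of opposite sign merge. Hence $\nabla\mathcal E\ne0$ on a dense set.

On the other hand, if all $\beta_j$ vanish, then (4.1) shows that $\zeta$ attains $\mathcal E(t)$. Since $\zeta(t_j+h_j)=\tau_j+O(|h|^2)$, a smooth correction of $\zeta$ gives $\mathcal E(t+h)\le\mathcal E(t)+O(|h|^2)$. This forces $\nabla\mathcal E(t)=0$, and proves the assertion.

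**Lemma 4.** *Let $g_0$ be mobile and let $\epsilon\ge1/n$. Let $L=\epsilon^{-1/(2r)}$ if $r\ge2$, and let $L\ge\epsilon^{-1/2}$ be arbitrary if $r=1$. Put $m=\epsilon L^{r-1/2}$. If $mL\le c$, there are periodic functions $F_1,F_2$ of mean zero such that*
$$TV(F_i^{(r)})\le TV(g_0)+CmL,\qquad\int(F_i^{(r)}-g_0)^2\le Cm,\qquad R_n^*(F_i)\le Cm^2L,\tag{4.2}$$
*while every estimate $\hat g$ satisfies*
$$\max_{i=1,2}E_{F_i}\|\hat g-D^rF_i\|^2\ge cm.\tag{4.3}$$
*The constants depend only on $r$ and $g_0$.*

*Proof.* By taking $mL$ small we ensure that $\epsilon$, $m/\sqrt\epsilon$ and $\epsilon/m$ are small. We also have $m^2L\ge\epsilon$, and $m^{3/2}\le\epsilon$ when $r=1$.

Write $\|\cdot\|_2$ for the norm of $L_2[0,1]$. Differences are local averages of derivatives, and comparison on each grid cell gives
$$\begin{gathered}\|D^rv\|\le\|v^{(r)}\|_2,\qquad\|v\|\le\|v\|_2+n^{-1/2}TV(v),\\ \|B\varphi-(-1)^{r+1}\varphi^{(r+1)}\|\le Cn^{-1/2}TV(\varphi^{(r+1)}).\end{gathered}\tag{4.4}$$

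Let $f_0$ be as in Section 3, and define $f_m$, of mean zero, by
$$f_m^{(r+1)}=\sum_j(a_j-m\alpha_j)\delta_{t_j'},\qquad t_j'=t_j+m\beta_j/a_j.$$
By (4.1), the $k$th Fourier coefficient of $v=f_0-f_m-mq$ is at most
$$C|k|^{-r-1}\min(m^2k^2,m|k|)$$
in modulus. Thus $\|v\|_2\le Cm^{3/2}$ if $r=1$, and $\|v\|_2\le Cm^2$ if $r\ge2$. Also $TV(v)\le Cm$, because $\int|g_0-f_m^{(r)}|\le Cm$. In either case (4.4) gives $\|v\|\le C\epsilon$.

Let $q_L$ be obtained by multiplying the Fourier coefficients of $q$ by $\Phi(k/L)$. Here $\Phi$ is smooth, even, compactly supported, and equal to one on $[-1,1]$. The corresponding kernel has $L_1$ norm at most $C$, and its derivative has $L_1$ norm at most $CL$. By (4.1),
$$\|q-q_L\|_2\le CL^{1/2-r},\qquad TV(q_L)\le C,\qquad\|q_L^{(r)}\|_2^2+TV(q_L^{(r)})\le CL.$$
In particular, $m\|q-q_L\|\le C\epsilon$.

Fix a smooth certificate $\eta$ for $g_0$, equal to $\tau_j\{1-(x-t_j)^2\}$ on short intervals $T_j$ centered at the $t_j$. Put $p=(-1)^{r+1}\eta^{(r+1)}$ and $\lambda=\sqrt\epsilon$, and define
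$$F_1=f_0+\lambda p,\qquad F_2=f_m+\lambda p+mq_L.\tag{4.5}$$
The first two bounds in (4.2) follow at once, as do
$$\|F_1-F_2\|\le C\epsilon,\qquad\|D^r(F_1-f_0)\|^2+\|D^r(F_2-f_m)\|^2\le Cm^2L.\tag{4.6}$$

By (4.4), Lemma 1 applies to $F_1$ with parameter $\lambda$. Together with (4.6), it gives $R_n^*(F_1)\le Cm^2L$.

For $F_2$ we use the parameter $\lambda+m$. Consider $\bar\eta=(\lambda\eta+m\zeta)/(\lambda+m)$. At $t_j'$ its value is $\tau_j+O(m)$ and its slope is $O(m)$. Add to it $\sum\chi_jl_j$, where the $l_j$ are affine with coefficients $O(m)$, so as to make these values exactly $\tau_j$ and $0$. Call the result $\eta_m$.

The difference $\eta_m-\eta$ and its first $r+1$ derivatives are uniformly $O(m/\lambda)$. Hence $\eta_m$ is a certificate for $f_m^{(r)}$, with a fixed smaller value of $b$. Moreover,
$$\|F_2-f_m-(\lambda+m)B\eta_m\|\le m\|q-q_L\|+C\lambda n^{-1/2}+C\lambda m\le C\epsilon.$$
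Lemma 1 and (4.6) give $R_n^*(F_2)\le Cm^2L$.

Finally, choose $j$ with $\beta_j\ne0$. Since $nm$ is large, $|D^r(f_0-f_m)|\ge|a_j|/2$ at $cnm$ or more grid points between $t_j$ and $t_j'$. By (4.6) and the smallness of $mL$,
$$\|D^r(F_1-F_2)\|^2\ge cm.$$
The Kullback–Leibler divergence between the two laws of the data is $\|F_1-F_2\|^2/(2\epsilon^2)\le C$. Every test between them therefore has error probabilities summing to at least $e^{-C}/2$ (see [17, Chapter 2]). Applying this to the test that chooses the $D^rF_i$ nearer to $\hat g$ proves (4.3). ∎

**Theorem 1.** *Fix $r\ge1$, $\sigma>0$ and $V>0$. Let $\hat\lambda_n$ be any sequence of rules, and let $\delta_n>0$ tend to zero. The set of $f\in\mathcal F_V$ for which*
$$R_n(\hat\lambda_n,f)>\delta_n\,n^{(2r-1)/(8r)}R_n^*(f)\tag{4.7}$$
*for infinitely many $n$ is a dense $G_\delta$ subset of $\mathcal F_V$. The same holds if $\hat g_{\hat\lambda_n}$ is replaced by any sequence of estimates.*

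*Proof.* For fixed $n$, the vector of values $f(i/n)$ depends continuously on $f$. The risk of any estimate is lower semicontinuous in this vector, by Fatou's lemma. Each $R_n(\lambda,\cdot)$ is continuous, because $\hat f_\lambda$ is a Lipschitz function of the data. So $R_n^*$ is upper semicontinuous. The set $O_k$ on which (4.7) holds for some $n\ge k$ is therefore open.

The functions $f_0$ with a mobile $r$th derivative of variation less than $V$ are dense in $\mathcal F_V$. Fix one, and apply Lemma 4 with $L=\epsilon^{-1/(2r)}$ and $n$ large. Both $F_i$ belong to $\mathcal F_V$ and tend to $f_0$. For at least one of them, the ratio of the risk to $R_n^*$ is at least
$$\frac c{mL}=c\,\epsilon^{-(2r-1)/(4r)}=c'n^{(2r-1)/(8r)}.$$
Thus each $O_k$ is dense, and Baire's theorem completes the proof. ∎

For the rest of this section $r=1$. In the next lemma we again take $\sigma=1$, use integer coordinates, and put $\tilde\gamma=\tilde g/n$.

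**Lemma 5.** *Let $f$ be arbitrary. Partition the circle into arcs $G_j=[t_j,t_{j+1}]$ of lengths $\ell_j$. Let $s$ be constant on each of them, with jump $A_j$ at $t_j$, and put*
$$M'=\sum_x(\gamma_x-s_x)^2+\sum_j\ell_j^{-2}.$$
*Then, for an absolute constant $C$,*
$$E\sum_x(\tilde\gamma_x-\gamma_x)^2\le C\xi^2M'+C\xi\,(M')^{1/4}\Big(\sum_j|A_j|^{4/3}\Big)^{3/4}.\tag{4.8}$$

*Proof.* Call an arc $P$ *bad* if it contains some $G_j$, or if $\sum_P(\gamma_x-s_x)^2>|P|^{-2}$. Go through the bad arcs in order of increasing length, keeping those that share no edge with an arc already kept. The kept arcs $P_k$ satisfy $\sum|P_k|^{-2}\le M'$.

For an edge $x$, define
$$h(x)=\min_k\{|P_k|+\operatorname{dist}(x,P_k)\},$$
where distance is measured between edge labels. Then $1\le h\le n$, $h$ is 1-Lipschitz, and
$$\sum_xh(x)^{-3}\le2M'.\tag{4.9}$$
A bad arc $Q$ shares an edge with a kept arc no longer than itself, so $h(x)<2|Q|$ for $x\in Q$.

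In particular, $h_j=h(t_j)$ is less than $2\ell_j$. On the first $\lceil h_j/2\rceil$ edges of $G_j$ we have $h\le2h_j$. Hence (4.9) implies
$$\sum_jh_j^{-2}\le CM'.\tag{4.10}$$

Let $\Omega$ be the event that $|\sum_Se_i|\le4(|S|\log n)^{1/2}$ for all runs $S$. Its complement has probability at most $2n^{-6}$. Applying (2.1) to single points shows that, always,
$$|\tilde\gamma_x-\gamma_x|\le2\xi+|e_x|+|e_{x+1}|.$$
So the complement of $\Omega$ contributes at most $C\xi^2n^{-2}\le C\xi^2M'$ to (4.8). By (4.9), the edges with $h(x)<32$ also contribute at most $C\xi^2M'$.

Now suppose that $\Omega$ occurs and that $h=h(x)\ge32$. Put $k=\lfloor h/8\rfloor$ and $Q=Q(x,k)$. Since $|Q|\le h/2$, this window is not bad. At most one $t_j$ is therefore inside it.

Let $\phi^*$ have increments $s$ on $Q$ and agree with $f$ at the left end. It has at most one knot, and $|f-\phi^*|\le|Q|^{-1/2}$ by the Cauchy–Schwarz inequality. It thus satisfies (2.1), and $Q$ is accepted. The sequence $\phi$ that defines $\tilde g_x$ is consequently defined on all of $Q$. The difference $\psi=\phi-\phi^*$ satisfies
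$$\Big|\sum_S\psi_i\Big|\le2\xi|S|^{1/2}\quad\text{for every run }S\subset Q.$$
If $\psi$ is linear on a subarc of length $l$, averaging over the two halves bounds its values there by $C\xi l^{-1/2}$ and its slope by $C\xi l^{-3/2}$.

Let $I$ be the largest subarc of $Q$ that contains the edge $x$ and has no knot of $\phi$ or $\phi^*$ inside it. If $|I|\ge(k+1)/2$, we obtain $|\tilde\gamma_x-s_x|\le C\xi h^{-3/2}$.

Otherwise the endpoints of $I$ are $t_j$ and the knot of $\phi$. Then $\psi$ is linear on the two remaining parts of $Q$, each of length at least $(k+1)/2$. Its values at both ends of $I$ are therefore at most $C\xi h^{-1/2}$ in modulus. Furthermore, its slope changes by $-A_j$ at $t_j$, and $|I|\ge|x+\frac12-t_j|$. It follows that
$$|\tilde\gamma_x-s_x|\le C\xi h^{-3/2}+\min\Big\{|A_j|,\ \frac{C\xi h_j^{-1/2}}{|x+\frac12-t_j|}\Big\}.\tag{4.11}$$
Here we used that $h$ and $h_j$ are comparable, since $|x-t_j|\le h/8$.

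For each $j$, the sum over $x$ of the square of the last term is at most $C\xi|A_j|h_j^{-1/2}$. Summing (4.11) and using (4.9), we bound the risk by
$$C\xi^2M'+C\xi\sum_j|A_j|h_j^{-1/2}.$$
Hölder's inequality and (4.10) give (4.8). ∎

**Theorem 2.** *Let $r=1$. There are absolute constants $c_0,C$ such that, for every $f$ with $R=R_n^*(f)\le c_0\sigma^2$, the rule of Section 2 satisfies*
$$R_n(\tilde\lambda,f)\le CR\log n+C\min\{TV(Df),R/\epsilon\}\,(\epsilon^2R)^{1/4}\sqrt{\log n}.\tag{4.12}$$
*In particular, if $R=N\epsilon^2$, its risk is at most $C\epsilon^2(N\log n+N^{5/4}\sqrt{\log n})$.*

*Proof.* Choose $\lambda$ with $R_n(\lambda,f)+\epsilon^2\le2R$. By (3.7), Lemma 3 applies if $c_0=c_1/2$. Use the resulting function $s$ in Lemma 5. We have
$$M'\le\frac{CR}{n\sigma^2},\qquad\Big(\sum|A_j|^{4/3}\Big)^{3/4}\le TV(s)\le\frac{C\min\{TV(Df),R/\epsilon\}}{n\sigma}.$$
Multiply (4.8) by $n\sigma^2$ to return to the original units, and apply (2.2). ∎

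For $f\in\mathcal F_V$ we have $TV(Df)\le V$, so this is the bound (1.4). The second term of (1.4) is at most a constant multiple of $R$ unless $R/\epsilon^2$ is large and $R/(V^{4/3}\epsilon^{2/3})$ is small. In that range it cannot be reduced.

**Theorem 3.** *Let $r=1$. There are absolute constants $c,C$ with the following property. Suppose that*
$$C\epsilon^2\le R\le\min\{\sigma^2,\ cV^{4/3}\epsilon^{2/3}\}.$$
*Then for every estimate $\hat g$ there is an $f\in\mathcal F_V$ with $R_n^*(f)\le R$ and*
$$E\|\hat g-Df\|^2\ge c\min(V,R/\epsilon)\,(\epsilon^2R)^{1/4}.\tag{4.13}$$
*If $R=N\epsilon^2$ and $V\ge R/\epsilon$, the right side is $c\epsilon^2N^{5/4}$.*

*Proof.* Fix a mobile $g_0$ with $TV(g_0)=1/2$. For a small constant $\kappa\le1$, put
$$A=\kappa\min(V,R/\epsilon),\qquad\epsilon'=\epsilon/A,\qquad L=(\kappa R)^{1/2}/\epsilon,\qquad m=\epsilon'L^{1/2}.$$
Then $1/\epsilon'\le L^2\le n$, and
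$$mL=\kappa^{-1/4}\max\{R^{3/4}\epsilon^{-1/2}V^{-1},\ (\epsilon^2/R)^{1/4}\}.$$
Once $\kappa$ is fixed, the constants in the hypothesis can be chosen to make $mL$ as small as we wish.

Apply Lemma 4 at noise level $\epsilon'$, and then multiply the functions and the errors by $A$. All risks are multiplied by $A^2$. The two resulting functions lie in $\mathcal F_V$. Their oracle risks are at most $CA^2m^2L=C\kappa R$, which is at most $R$ for small $\kappa$. For one of them, the risk of $\hat g$ is at least $cA^2m=cA(\kappa\epsilon^2R)^{1/4}$. ∎

**Corollary 1.** *Let $r=1$, and fix $V,\sigma>0$. For all large $n$,*
$$c\,n^{1/8}\le\inf_{\hat\lambda}\ \sup_{f\in\mathcal F_V}\frac{R_n(\hat\lambda,f)}{R_n^*(f)}\le C\,n^{1/8}\sqrt{\log n},$$
*where the constants depend on $V/\sigma$. The rule $\tilde\lambda$ satisfies the upper bound.*

*Proof.* For the lower bound, take $R=V\epsilon$ in Theorem 3. If $R_n^*(f)\le c_0\sigma^2$, the upper bound follows from Theorem 2 and the inequality $\min(V,R/\epsilon)\le V^{1/4}(R/\epsilon)^{3/4}$.

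Otherwise, use Lemma 5 with one arc and $s=0$. It gives $E\|\tilde g-Df\|^2\le C(V^2+\epsilon^2)\log n$. By (2.2), the ratio is then $O(\log n)$. ∎

The same rule avoids the polynomial price on smooth functions, such as those considered in [14].

**Corollary 2.** *Let $r=1$, fix $\sigma$, and let $f$ be a fixed nonconstant periodic function with two continuous derivatives. Then $R_n(\tilde\lambda,f)/R_n^*(f)=O(\log n)$.*

*Proof.* In Lemma 5, average over about $n^{1/5}$ arcs of nearly equal length. Then $M'=O(n^{-7/5})$ and $A_j=O(n^{-6/5})$, which gives $E\|\tilde g-Df\|^2=O(n^{-2/5}\log n)$. By (2.2), it remains to show that $R_n^*(f)\ge cn^{-2/5}$.

We may assume that $R_n^*(f)\le n^{-2/5}$, so that Lemma 3 applies for large $n$ with a nearly optimal $\lambda$. If its partition has $J$ arcs, then $\sum\ell_j^{-2}\ge J^3/n^2$. Hence $J^3/n\le CR_n^*(f)$, and in particular $J=o(n)$.

On an interval where $|f''|$ is bounded away from zero, a step function with $J=o(n)$ pieces approximates $Df$ with squared error at least $cJ^{-2}$. Thus
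$$R_n^*(f)\ge c(J^{-2}+J^3/n)\ge c'n^{-2/5}.\qquad∎$$

## 5. Concluding Remarks

We have used a discrete risk, as is done in the risk estimate of [14]. For $f\in\mathcal F_V$, the step function with values $D^rf$ is within $CVn^{-1/2}$ of $f^{(r)}$ in $L_2$. For fixed $V$ and $\sigma$, the generic lower bound and both corollaries therefore hold also for the integrated mean square error.

The construction (4.5) explains the difference from linear smoothing. Changing $\lambda$ moves the jumps of $\hat g_\lambda$, and the oracle can use this to place a jump more accurately than the data locate it. For $r=1$, the two parameters used in the proof of Theorem 1 are of order $n^{-1/4}$ and differ by only a relative amount of order $n^{-1/8}$. Thus a choice that is consistent in the relative sense of [14] need not have risk of the oracle order. The lower bounds compare with the full continuous range of $\lambda$; we have not considered an oracle restricted to a coarse grid.

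Several questions remain. The bounds for $r=1$ differ by logarithmic factors. For $r\ge2$ we have proved only the lower bound, and we do not claim that its exponent is sharp. Theorem 1 concerns subsequences and functions that are generic in the topological sense, and Corollary 2 shows that particular functions can behave much better. Finally, our upper bound assumes a periodic, equally spaced design and Gaussian errors of known variance.

## References

[1] Burger, M., and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* **20** 1411–1421.

[2] Candès, E. J., and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.* **19** 1229–1254.

[3] Cavalier, L., and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34** 1653–1677.

[4] Cavalier, L., Golubev, G. K., Picard, D., and Tsybakov, A. B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.* **30** 843–874.

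[5] Chartrand, R. (2011). Numerical differentiation of noisy, nonsmooth data. *ISRN Appl. Math.*, Article 164564.

[6] Davies, P. L., and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

[7] Duval, V., and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* **15** 1315–1355.

[8] Eldar, Y. C. (2009). Generalized SURE for exponential families: Applications to regularization. *IEEE Trans. Signal Process.* **57** 471–481.

[9] Guntuboyina, A., Lieu, D., Chatterjee, S., and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* **48** 205–229.

[10] Kim, S.-J., Koh, K., Boyd, S., and Gorinevsky, D. (2009). $\ell_1$ trend filtering. *SIAM Rev.* **51** 339–360.

[11] Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

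[12] Lucka, F., Proksch, K., Brune, C., Bissantz, N., Burger, M., Dette, H., and Wübbeling, F. (2018). Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations. *Inverse Probl. Imaging* **12** 1121–1155.

[13] Mammen, E., and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

[14] Rice, J. A. (1986). Bandwidth choice for differentiation. *J. Multivariate Anal.* **19** 251–264.

[15] Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** 1356–1378.

[16] Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* **42** 285–323.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[18] Vaiter, S., Deledalle, C., Peyré, G., Dossal, C., and Fadili, J. (2013). Local behavior of sparse analysis regularization: Applications to risk estimation. *Appl. Comput. Harmon. Anal.* **35** 433–451.
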